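# SHARP CONDITIONS FOR STRONG CONVERGENCE OF THE HYBRID METHOD FOR FAMILIES OF NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{T_n\}$ be a family of nonexpansive self-mappings of a closed convex subset of a real Hilbert space, with a nonempty common fixed point set $F$. Nakajo, Shimoji and Takahashi showed that the hybrid method converges strongly if $\{T_n\}$ is coherent, the errors are square summable and the parameters $a_n$ stay away from $-1$. We replace the last two hypotheses by one condition, which does not force the errors to tend to zero. For bounded $\{a_n\}$, it is necessary and sufficient for convergence over the class of coherent nonexpansive families. For $a_n=0$ we also prove two characterizations. When inexact projections and correspondingly enlarged half-spaces are allowed, convergence under all vanishing errors is equivalent to coherence. When the projections are exact, the domain is the whole space and $F$ is bounded, convergence for all vanishing nonexpansive perturbations of the family that preserve $F$ is equivalent to a strictly weaker convex hull condition.

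*Key words and phrases*: Strong convergence, Hybrid method, Coherent family, Nonexpansive mapping, Nonsummable errors, Inexact projection.

## 1. Introduction

In what follows, $H$ is a real Hilbert space whose inner product and norm are written $(\cdot,\cdot)$ and $\|\cdot\|$, and $C\subset H$ is nonempty, closed and convex. Let $T_0,T_1,\dots$ be self-mappings of $C$ whose fixed point sets $F(T_n)$ have a nonempty intersection $F$. We always assume that there are numbers $a_n>-1$ with

$$\|T_nx-z\|^2\le\|x-z\|^2-a_n\|x-T_nx\|^2\qquad(x\in C,\ z\in F(T_n)).\tag{1}$$

Nonexpansive mappings satisfy (1) with $a_n=0$. Building on Haugazeau [6], Solodov and Svaiter [13], Bauschke and Combettes [3] and Nakajo and Takahashi [12], Nakajo, Shimoji and Takahashi [11] studied the iteration

$$\begin{cases}x_0\in C,\\ w_n=P_C(x_n+\varepsilon_n),\quad y_n=T_nw_n,\\ C_n=\{z\in C\mid\|y_n-z\|^2\le\|x_n+\varepsilon_n-z\|^2-a_n\|w_n-y_n\|^2\},\\ Q_n=\{z\in C\mid(x_n-z,x_0-x_n)\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0,\end{cases}\tag{2}$$

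where $\varepsilon_n\in H$ and $P$ denotes the metric projection.

Write $\omega_w(z_n)$ for the set of weak cluster points of $\{z_n\}$. The family $\{T_n\}$ is *coherent* [3] if $\omega_w(z_n)\subset F$ for every bounded $\{z_n\}\subset C$ such that

$$\sum_n\|z_{n+1}-z_n\|^2<\infty\quad\text{and}\quad\sum_n\|z_n-T_nz_n\|^2<\infty.\tag{3}$$

It satisfies the stronger *condition* (Z), in the terminology of [1], if $\omega_w(z_n)\subset F$ for every bounded $\{z_n\}\subset C$ with $\|z_n-T_nz_n\|\to0$. The main result of [11], Theorem 3.1, assumes $\liminf_na_n>-1$ and gives $x_n\to P_Fx_0$ in two cases: the family is coherent and $\sum_n\|\varepsilon_n\|^2<\infty$, or it satisfies (Z) and $\varepsilon_n\to0$.

Afterwards, Takahashi, Takeuchi and Kubota [14] introduced the shrinking projection method, and Kimura [8] allowed nonsummable errors in its projections. That method keeps all earlier half-spaces, whereas (2) keeps two. Barshad, Reich and Zalas [2] introduced *strong coherence*, in which (3) is replaced by $\|z_{n+1}-z_n\|\to0$ and $\|z_n-T_nz_n\|\to0$. Recent abstract forms of the method with two half-spaces are given by Combettes [5] and Madariaga [10]. They use exact projections, and their convergence criterion is that every weak cluster point is a solution.

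These results leave open which hypotheses of [11, Theorem 3.1] are really needed. We prove the following.

1. The hypotheses on $a_n$ and $\varepsilon_n$ can be replaced by one joint condition, both for families satisfying (Z) and for coherent nonexpansive families (Theorem 3.1). It permits $a_n\to-1$ and errors that do not tend to zero. For bounded $\{a_n\}$ it is the exact condition for each class (Theorem 3.2).
2. If $\liminf_na_n>-1$, it is enough that the closed convex hull of $\omega_w(z_n)$ meets $F$; no cluster point need lie in $F$. This holds with square summable errors in general, and in a corresponding form with vanishing errors for nonexpansive families (Theorem 3.1). For nonexpansive families with $C=H$, $a_n=0$ and bounded $F$, the latter form is the weakest sufficient condition that is stable under vanishing perturbations of the mappings (Theorem 3.3).
3. If $\liminf_na_n>-1$, both classes in item 1 tolerate vanishing nonsummable errors in the projection, provided that the half-spaces are enlarged accordingly. For nonexpansive families with $a_n=0$, this property characterizes coherence (Theorem 3.4).

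Theorem 3.1 contains the theorem of [11]. The main tool is Lemma 2.2, which shows that coherence of a nonexpansive family is a property of finite blocks of indices and coincides with strong coherence. For general coherent families, square summability of the errors cannot be weakened (Example 3.7). Our necessity statements concern classes of families or of perturbations. We do not characterize the convergence of a single error-free run.

## 2. Preliminaries and Lemmas

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, $\overline{\rm co}$ denotes the closed convex hull, and $t^+=\max\{t,0\}$. Put

$$\theta_n=\frac{1+a_n}2,\qquad\lambda_n=\min\{1,\theta_n\}.$$

Thus $\liminf_na_n>-1$ if and only if $\inf_n\lambda_n>0$. Expanding the squares gives

$$\|y-z\|^2\le\|x-z\|^2-a_n\|x-y\|^2\iff(x-y,x-z)\ge\theta_n\|x-y\|^2.\tag{4}$$

By (1) and (4), $F(T_n)$ consists of those $z\in C$ for which $(x-T_nx,x-z)\ge\theta_n\|x-T_nx\|^2$ for all $x\in C$. Hence $F$ is closed and convex. Once $x_0$ is given, we write

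$$p=P_Fx_0,\qquad d=\|x_0-p\|.$$

We shall use the inequality $(P_Dx_0-z,x_0-P_Dx_0)\ge0$ for $z$ in a closed convex set $D$, and the identity

$$\|z-x_0\|^2=\|z-x\|^2+\|x-x_0\|^2+2(x-z,x_0-x).\tag{5}$$

Several results on nonexpansive mappings need only the following property.

**(P)** There is $\kappa\ge1$ such that every $I-T_n$ is monotone and $\kappa$-Lipschitz on $C$.

Nonexpansive families satisfy (P) with $\kappa=2$. Our first lemma is a version of the classical fact that segments between approximate fixed points consist of approximate fixed points; compare Browder [4].

**Lemma 2.1.** *Assume* (P). *If $q\in F$, $z\in C$, $t\in[0,1]$ and $x=q+t(z-q)$, then*
$$\|x-T_nx\|^2\le4\kappa\|z-q\|\,\|z-T_nz\|.$$

*Proof.* Put $A=I-T_n$, $s=1/(2\kappa)$ and $x'=x-sAx\in C$. Since $\|Ax\|\le\kappa t\|z-q\|$, we have $\|x'-z\|\le\|z-q\|$. Monotonicity and $Aq=0$ give
$$-s(Ax',Ax)=(1-t)(Ax',x'-q)+t(Ax',x'-z)\ge t(Az,x'-z)\ge-\|Az\|\,\|z-q\|.$$
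The Lipschitz condition gives $(Ax',Ax)\ge\|Ax\|^2/2$, and the assertion follows. ∎

**Lemma 2.2.** *Under* (P), *the following are equivalent:*

(i) *$\{T_n\}$ is coherent;*

(ii) *$\omega_w(u_k)\subset F$ whenever $\{u_k\}\subset C$ is bounded, $n_k\to\infty$ and*
$$\sigma_k:=\max_{0\le j\le k}\|u_k-T_{n_k+j}u_k\|\to0;$$

(iii) *$\{T_n\}$ is strongly coherent.*

*Proof.* (i)⇒(ii). The hypothesis in (ii) passes to subsequences, so assume $u_k\rightharpoonup u$. Fix $q\in F$ and let $M=\sup_k\|u_k-q\|$. Choose $k_1<k_2<\cdots$ with
$$k_i\ge2i^2,\qquad i^2\sigma_{k_i}\le2^{-i},\qquad n_{k_{i+1}}>n_{k_i}+2i^2.$$
We build a sequence which travels slowly from $q$ to $u_{k_i}$ and back. For $n=n_{k_i}+j$ with $0\le j\le2i^2$, put
$$z_n=q+\Big(1-\frac{|j-i^2|}{i^2}\Big)(u_{k_i}-q).$$
For all other $n$, put $z_n=q$. Then
$$\sum_n\|z_{n+1}-z_n\|^2\le\sum_i\frac{2M^2}{i^2}<\infty,$$
and Lemma 2.1 gives
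$$\sum_n\|z_n-T_nz_n\|^2\le4\kappa M\sum_i(2i^2+1)\sigma_{k_i}<\infty.$$
Since $\{u_{k_i}\}$ is a subsequence of $\{z_n\}$, coherence yields $u\in F$.

(ii)⇒(iii). Let $\{z_n\}\subset C$ be bounded, with $\|z_{n+1}-z_n\|\to0$ and $\|z_n-T_nz_n\|\to0$. For fixed $j$,
$$\|z_n-T_{n+j}z_n\|\le\|z_{n+j}-T_{n+j}z_{n+j}\|+\kappa\|z_{n+j}-z_n\|\to0.$$
So every weakly convergent subsequence has a further subsequence $u_k=z_{n_k}$ with $\sigma_k\le1/k$. Its weak limit lies in $F$ by (ii).

The implication (iii)⇒(i) is immediate. ∎

**Lemma 2.3.** *Assume that $\{T_n\}$ satisfies* (Z), *or that it is coherent and satisfies* (P). *Let $x_0\in C$ and $0\le r<d$. Then there are $\eta>0$ and integers $L,N\ge0$ with the following property. If $n\ge N$ and $x,v_0,\dots,v_L\in C$ satisfy $\|x-x_0\|\le r$ and $\|v_j-x\|\le\eta$ for all $j$, then*
$$\max_{0\le j\le L}\|v_j-T_{n+j}v_j\|>\eta.$$
*Under* (Z), *one can take $L=0$.*

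*Proof.* Assume (Z), and suppose that no $\eta,N$ work with $L=0$. Then there are $n_1<n_2<\cdots$ and $u_k\in C$ with $\|u_k-x_0\|\le r+1/k$ and $\|u_k-T_{n_k}u_k\|\le1/k$. Put $z_{n_k}=u_k$, and $z_n=p$ at the other indices. Condition (Z) gives $\omega_w(u_k)\subset F$.

In the second case, suppose that the assertion fails for $\eta=1/k$ and $L=N=k$, for every $k$. We obtain $n_k\ge k$ and $u_k\in C$ with $\|u_k-x_0\|\le r$ and $\sigma_k\le(1+\kappa)/k$. Lemma 2.2 gives $\omega_w(u_k)\subset F$.

In both cases, a weak cluster point of $\{u_k\}$ is a point of $F$ within distance $r<d$ of $x_0$. This is impossible. ∎

The Kirszbraun–Valentine theorem [15] states that a nonexpansive mapping from a subset of one Hilbert space into another has a nonexpansive extension to the whole space. We combine it with the device of adding one dimension, as in Kopecká [9].

**Lemma 2.4.** *Let $T:H\to H$ be nonexpansive, $G\subset F(T)$ and $M>0$. Let $x,y\in H$ satisfy $\|y-z\|\le\|x-z\|$ for all $z\in G$, and put $\delta=\|y-Tx\|$. Then there is a nonexpansive $S:H\to H$ such that $Sx=y$, $G\subset F(S)$ and*
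$$\|Sv-Tv\|\le h:=\sqrt{\delta(2M+\delta)}\qquad\text{whenever }\|v-x\|\le M.$$

*Proof.* If $\delta=0$, take $S=T$. Otherwise define $\phi$ on a subset of $H\times\mathbf R$ by
$$\phi(v,0)=Tv\quad(\|v-x\|\le M),\qquad\phi(z,h)=z\quad(z\in G),\qquad\phi(x,h)=y.$$
For $\|v-x\|\le M$ we have $\|Tv-y\|^2\le(\|v-x\|+\delta)^2\le\|v-x\|^2+h^2$. The other pairs of points are covered directly by the hypotheses, so $\phi$ is nonexpansive. Extend it to $H\times\mathbf R$ and put $Sv=\phi(v,h)$. ∎

We derive the basic estimates for the following inexact form of (2):

$$\begin{cases}x_0\in C,\\ w_n=P_C(x_n+\varepsilon_n),\quad y_n=T_nw_n,\\ C_n=\{z\in C\mid\|y_n-z\|^2\le\|x_n+\varepsilon_n-z\|^2-a_n\|w_n-y_n\|^2+\gamma_n\},\\ Q_n=\{z\in C\mid(x_n-z,x_0-x_n)\ge-\gamma_n\},\\ x_{n+1}\in C,\quad\|x_{n+1}-P_{C_n\cap Q_n}x_0\|\le\delta_n.\end{cases}\tag{6}$$

Here we require $\gamma_n,\delta_n\ge0$ and $\gamma_{n+1}\ge\delta_n(d+\delta_n)$. Iteration (2) is the case $\gamma_n=\delta_n=0$. An enlargement of $C_n$ alone was used by Kim and Xu [7]. Enlarging $Q_n$ destroys the monotonicity of $\|x_n-x_0\|$, on which the usual proof rests.

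**Lemma 2.5.** *Iteration* (6) *is well defined, and $p\in C_n\cap Q_n$ for all $n$. If all $\delta_n$ vanish, then $F\subset C_n\cap Q_n$. Put*
$$\bar x_n=P_{C_n\cap Q_n}x_0,\qquad\rho_n=\|x_n-x_0\|^2,\qquad s_n=\|\bar x_n-x_n\|.$$
*Then*
$$\|x_n-p\|^2\le d^2-\rho_n+2\gamma_n,\tag{7}$$
$$\rho_{n+1}\ge\rho_n+s_n^2-2\gamma_n-2d\delta_n,\tag{8}$$
$$\lambda_n\|w_n-T_nw_n\|\le s_n+\|\varepsilon_n\|+\sqrt{\gamma_n}.\tag{9}$$

*Proof.* The inequalities defining $C_n$ and $Q_n$ are affine in $z$, so both sets are closed and convex. For $z\in C$ we have $\|w_n-z\|\le\|x_n+\varepsilon_n-z\|$. Together with (1), this gives $F\subset C_n$. Also $Q_0=C$.

Suppose $p\in Q_n$. Then $\bar x_n$ exists, $\|\bar x_n-x_0\|\le d$ and $(\bar x_n-p,x_0-\bar x_n)\ge0$. With $m=(x_0+p)/2$ we have
$$(x-p,x_0-x)=d^2/4-\|x-m\|^2\qquad(x\in H).$$
Hence $\|\bar x_n-m\|\le d/2$ and $\|x_{n+1}-m\|\le d/2+\delta_n$. It follows that
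$$(x_{n+1}-p,x_0-x_{n+1})\ge-\delta_n(d+\delta_n)\ge-\gamma_{n+1},$$
that is, $p\in Q_{n+1}$. If $\delta_n=0$, then $C_n\cap Q_n\subset Q_{n+1}$, which proves the assertion about $F$ by induction.

By (5), each $z\in Q_n$ satisfies $\|z-x_n\|^2\le\|z-x_0\|^2-\rho_n+2\gamma_n$. Taking $z=p$ gives (7). Taking $z=\bar x_n$ and using $\rho_{n+1}\ge\|\bar x_n-x_0\|^2-2d\delta_n$ gives (8).

Finally, $\bar x_n\in C_n$ implies
$$\begin{aligned}0&\le\|(1-\lambda_n)w_n+\lambda_ny_n-\bar x_n\|^2\\&=(1-\lambda_n)\|w_n-\bar x_n\|^2+\lambda_n\|y_n-\bar x_n\|^2-\lambda_n(1-\lambda_n)\|w_n-y_n\|^2\\&\le\|x_n+\varepsilon_n-\bar x_n\|^2+\gamma_n-\lambda_n(1+a_n-\lambda_n)\|w_n-y_n\|^2.\end{aligned}$$
Since $1+a_n-\lambda_n\ge\lambda_n$, we obtain (9). ∎

## 3. Strong Convergence Theorems

Let $\{e_n\}\subset[0,\infty)$ be a sequence of error bounds. For an integer $L\ge0$, consider the condition

$$\sum_{n=0}^\infty\ \min_{0\le j\le L}\big[(\eta\lambda_{n+j}-e_{n+j})^+\big]^2=\infty\quad\text{for every }\eta>0.\tag{$\mathrm E_L$}$$

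If $\liminf_na_n>-1$, this says exactly that $\liminf_n\max_{0\le j\le L}e_{n+j}=0$. In particular, it can hold for every $L$ while the errors are arbitrarily large outside a set of indices of density zero.

We also use two conditions on the family.

**(K₂)** $F\cap\overline{\rm co}\,\omega_w(z_n)\ne\emptyset$ for every bounded $\{z_n\}\subset C$ satisfying (3).

**(K)** $F\cap\overline{\rm co}\,\omega_w(z_n)\ne\emptyset$ for every bounded $\{z_n\}\subset C$ with $\sum_n\|z_{n+1}-z_n\|^2<\infty$ and $\|z_n-T_nz_n\|\to0$.

Coherence implies (K₂). Under (P) it also implies (K), by Lemma 2.2. Example 3.6 shows that neither implication can be reversed. Cases (i) and (iii) of the next theorem contain the two cases of [11, Theorem 3.1].

**Theorem 3.1.** *Let $\{T_n\}$ satisfy* (1) *with $F\ne\emptyset$, and let $\{x_n\}$ be given by* (2) *with $\|\varepsilon_n\|\le e_n$. Then $x_n\to P_Fx_0$ in each of the following cases:*

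(i) (Z) *and* $(\mathrm E_0)$ *hold;*

(ii) *$\{T_n\}$ is coherent and satisfies* (P), *and* $(\mathrm E_L)$ *holds for every $L$;*

(iii) (K₂) *holds, $\liminf_na_n>-1$ and $\sum_ne_n^2<\infty$;*

(iv) (K) *and* (P) *hold, $\liminf_na_n>-1$ and $e_n\to0$.*

*Proof.* Here $s_n=\|x_{n+1}-x_n\|$ and $\|w_n-x_n\|\le e_n$. By (7) and (8), $\|x_n-x_0\|$ increases to some $r\le d$, and $\sum_ns_n^2<\infty$. By (7), it suffices to prove $r=d$. Suppose $r<d$.

In cases (i) and (ii), take $\eta,L,N$ from Lemma 2.3, with $L=0$ in case (i), and put $\eta'=\eta/(L+1)$. We claim that, for some $n\ge N$,
$$s_k+e_k<\eta'\lambda_k\qquad(n\le k\le n+L).\tag{10}$$
Otherwise, for every $n\ge N$,
$$\min_{0\le j\le L}\big[(\eta'\lambda_{n+j}-e_{n+j})^+\big]^2\le\sum_{j=0}^Ls_{n+j}^2.$$
The right side is summable in $n$, contrary to $(\mathrm E_L)$.

For $n\le k\le n+L$, inequalities (9) and (10) give $\|w_k-T_kw_k\|\le\eta'\le\eta$ and
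$$\|w_k-x_n\|\le e_k+\sum_{i=n}^{k-1}s_i\le(L+1)\eta'=\eta.$$
This contradicts Lemma 2.3 with $x=x_n$ and $v_j=w_{n+j}$.

In case (iii), $\{w_n\}$ is bounded and satisfies (3), by (9) and $\|w_{n+1}-w_n\|\le s_n+e_n+e_{n+1}$. It has the same weak cluster points as $\{x_n\}$. In case (iv), (9) gives
$$\|x_n-T_nx_n\|\le\|w_n-T_nw_n\|+\kappa e_n\to0.$$
Thus in both cases $F$ meets $\overline{\rm co}\,\omega_w(x_n)$. But this set lies in the closed ball of radius $r<d$ about $x_0$, a contradiction. ∎

The conditions on $\{a_n\}$ and $\{e_n\}$ in (i) and (ii) cannot be weakened, even for linear mappings of the plane.

**Theorem 3.2.** *Let $\{a_n\}\subset(-1,\infty)$ be bounded, let $\{e_n\}\subset[0,\infty)$, and suppose that* $(\mathrm E_L)$ *fails for some $L$. Then there are a coherent family of linear nonexpansive mappings of $C=\mathbf R^2$ satisfying* (1), *a point $x_0$ and errors with $\|\varepsilon_n\|\le e_n$, for which* (2) *does not converge to $P_Fx_0$. If $L=0$, the family also satisfies* (Z).

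*Proof.* Let $\eta>0$ make the series in $(\mathrm E_L)$ converge. From each block $\{k(L+1),\dots,k(L+1)+L\}$ select an index minimizing $(\eta\lambda_n-e_n)^+$. Let $\Lambda$ be the set of selected indices, and put
$$\Lambda'=\{n\in\Lambda\mid e_n<\eta\lambda_n/2\}.$$
Then $\sum_{n\in\Lambda'}\lambda_n^2<\infty$. After deleting finitely many indices from $\Lambda$, we may assume that this sum is less than $1$.

Let $J$ be the rotation through $\pi/2$, let $\Theta=\max\{1,\sup_n\theta_n\}$, and put
$$A_\pm=\frac{I\pm J}{2\Theta}.$$
The vectors $A_+x$ and $A_-x$ are orthogonal and have norm $\|x\|/(\sqrt2\,\Theta)$. Moreover $(A_\pm x,x)=\Theta\|A_\pm x\|^2$. The mappings $I-A_\pm$ are convex combinations of $I$ and $\mp J$, so they are nonexpansive. Their only fixed point is $0$, and by (4) they satisfy (1) for every $n$.

We shall take $T_n\in\{I-A_+,I-A_-\}$ for $n\in\Lambda$, and $T_n=I$ otherwise. Whatever the signs, $F=\{0\}$, and $\|z_n-T_nz_n\|\to0$ forces $z_n\to0$ along $\Lambda$. Since $\Lambda$ has bounded gaps, the family is coherent. If $L=0$, then $\Lambda$ is cofinite and (Z) holds.

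Take $\|x_0\|=\eta/2$. We choose the signs and errors inductively, noting that $\|x_n\|\le\|x_0\|$ by (7).

If $n\notin\Lambda$, put $\varepsilon_n=0$. Then $x_{n+1}=x_n$.

If $n\in\Lambda\setminus\Lambda'$, put $T_n=I-A_+$. With $b=\theta_n/(2\Theta)$, the mapping $I-\theta_nA_+=(1-b)I-bJ$ multiplies norms by at least $1/\sqrt2$. So there is $v$ with $v-\theta_nA_+v=x_n$ and $\|v\|\le\sqrt2\|x_n\|$. Put $\varepsilon_n=v-x_n$. Then
$$\|\varepsilon_n\|\le\frac{\theta_n}{\Theta}\|x_n\|\le\frac{\eta\lambda_n}2\le e_n.$$
By (4), $x_n\in C_n$, and again $x_{n+1}=x_n$.

If $n\in\Lambda'$, put $\varepsilon_n=0$ and take a unit vector $\tau$ orthogonal to $x_n-x_0$. Choose the sign so that $g=A_\pm x_n$ satisfies $|(g,\tau)|\ge\|g\|/\sqrt2$. By (4), $C_n\cap Q_n$ contains a point $x_n+t\tau$ with
$$|t|\le\sqrt2\,\theta_n\|g\|\le\lambda_n\|x_0\|.$$
Hence $\rho_{n+1}\le\rho_n+\lambda_n^2\|x_0\|^2$.

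Altogether, $\sup_n\rho_n\le\|x_0\|^2\sum_{n\in\Lambda'}\lambda_n^2<\|x_0\|^2$. So $\{x_n\}$ does not converge to $0$. ∎

We next examine the hypothesis on the family. Let the $T_n$ be nonexpansive on $H$. By a *vanishing perturbation* of $\{T_n\}$ we mean a family of nonexpansive mappings $S_n:H\to H$ such that $\bigcap_nF(S_n)=F$ and $S_n-T_n\to0$ uniformly on bounded sets. Put
$$V(x_0)=\{x\in H\mid(x-z,x_0-x)\ge0\text{ for all }z\in F\}.$$
This set is an intersection of closed balls, hence convex, and it contains $x_0$ and $p$. By (5),
$$\|x-p\|^2+\|x-x_0\|^2\le d^2\qquad(x\in V(x_0)).\tag{11}$$

**Theorem 3.3.** *Let $C=H$ and $a_n=0$, and let the $T_n$ be nonexpansive with $F\ne\emptyset$. For each $x_0\in H$, the following are equivalent:*

(a) *$\liminf_n\|z_n-p\|=0$ for every $\{z_n\}\subset V(x_0)$ with $\sum_n\|z_{n+1}-z_n\|^2<\infty$ and $\|z_n-T_nz_n\|\to0$;*

(b) *iteration* (2) *converges strongly to $p$ for every vanishing perturbation of $\{T_n\}$ and all errors $\varepsilon_n\to0$;*

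(c) *iteration* (2) *with $\varepsilon_n=0$ converges strongly to $p$ for every vanishing perturbation of $\{T_n\}$.*

*Condition* (K) *implies that these statements hold for every $x_0$. If $F$ is bounded, the converse is also true.*

*Proof.* (a)⇒(b). Apply Lemma 2.5 to the perturbed family $\{S_n\}$. It gives $x_n\in V(x_0)$, $\sum_n\|x_{n+1}-x_n\|^2<\infty$ and $\|x_n-S_nx_n\|\to0$. Hence $\|x_n-T_nx_n\|\to0$. By (a), a subsequence converges to $p$. So the monotone sequence $\rho_n$ tends to $d^2$, and (7) gives $x_n\to p$.

The implication (b)⇒(c) is immediate.

(c)⇒(a). Let $\{z_n\}$ violate (a), and translate so that $p=0$. We first construct a sequence $\{x_n\}$ that stays away from $p$, and then a vanishing perturbation that generates it.

There is $c>0$ such that, for all large $n$,
$$c^2\le\|z_n\|^2\le(z_n,x_0),\qquad\|z_n\|\le d.$$
Put $\zeta_n=\|z_{n+1}-z_n\|$ and $K=1+2d^2/c^2$. Choose $N\ge2$ so that these inequalities and $K\zeta_n\le c/2$ hold for $n\ge N$. Define
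$$\psi(x)=d^2-\|x-x_0\|^2=2(x,x_0)-\|x\|^2.$$
Then
$$\psi(tz_n)\ge tc^2\qquad(0\le t\le1,\ n\ge N).\tag{12}$$

For $n\ge N$ we construct $x_n=t_nz_n$ with $0<t_n\le1$ and $\psi(x_n)\le c^4/(2d^2)$. Any sufficiently small $t_N>0$ will do. Given $x_n$, inequality (12) yields $t_n\le c^2/(2d^2)\le1/2$. Consequently
$$(z_{n+1},x_0-x_n)\ge c^2-t_nd^2\ge c^2/2.$$
Put
$$t_{n+1}=t_n\frac{(z_n,x_0-x_n)}{(z_{n+1},x_0-x_n)}.$$
Since $\|x_0-x_n\|\le d$ and $2d/c\le K$, we have
$$|t_{n+1}-t_n|\le\frac{2d}{c^2}t_n\zeta_n\le\frac{t_n}2,\qquad\|x_{n+1}-x_n\|\le Kt_n\zeta_n.$$
In particular $0<t_{n+1}\le1$. The choice of $t_{n+1}$ gives $(x_{n+1}-x_n,x_0-x_n)=0$. Thus, by (12),
$$\psi(x_n)\ge\psi(x_{n+1})=\psi(x_n)-\|x_{n+1}-x_n\|^2\ge\Big(1-\frac{K^2\zeta_n^2}{c^2}\Big)\psi(x_n).$$
This completes the induction. As $\sum_n\zeta_n^2<\infty$, it also shows that $\inf_{n\ge N}\psi(x_n)>0=\psi(p)$. Hence $x_n\not\to p$. By Lemma 2.1, $\|x_n-T_nx_n\|\to0$.

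Put $x_n=x_0/2$ for $1\le n<N$, and define $Q_n$ from $x_n$ as in (2). Every $x_n$ lies in the convex set $V(x_0)$, so $F\subset Q_n$. Also $x_{n+1}\in Q_n$ for all $n$; for $n=N-1$ this follows from $(x_N,x_0)\le d^2/2$. Let
$$y_n=2P_{Q_{n+1}}x_n-x_n,\qquad C_n=\{z\in H\mid\|y_n-z\|\le\|x_n-z\|\}.$$
If $x_{n+1}=x_n$, then $C_n=H$. Otherwise
$$(x_{n+1}-x_n,x_0-x_{n+1})\le-\|x_{n+1}-x_n\|^2<0,$$
so $x_n\notin Q_{n+1}$ and $C_n=Q_{n+1}$. In both cases $F\subset C_n$ and $P_{C_n\cap Q_n}x_0=x_{n+1}$. Moreover $\|y_n-x_n\|\le2\|x_{n+1}-x_n\|\to0$, so $\|y_n-T_nx_n\|\to0$.

Choose positive $M_n\to\infty$ with $M_n\|y_n-T_nx_n\|\to0$. For $n\ge1$, Lemma 2.4 provides nonexpansive mappings $S_n$ with $S_nx_n=y_n$ and $F\subset F(S_n)$, such that $S_n-T_n\to0$ uniformly on bounded sets. Since $y_0=0=P_Fx_0$, we may take $S_0=P_F$, which ensures $\bigcap_nF(S_n)=F$. The error-free iteration for $\{S_n\}$ is exactly $\{x_n\}$, so (c) fails.

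It remains to compare (a) with (K). By (11), a sequence violating (a) eventually lies in a closed ball about $x_0$ of radius less than $d$. It therefore violates (K).

Conversely, let $F$ be bounded and let $\{z_n\}$ violate (K). Strictly separate $F$ from the weakly compact convex set $\overline{\rm co}\,\omega_w(z_n)$. After changing finitely many terms, we obtain a unit vector $v$ and $c>0$ with $(z_n-z,v)\ge c$ for all $n$ and all $z\in F$. Let $M$ bound the norms of the $z_n$ and of the points of $F$, and put $x_0=(2M^2/c)v$. Then
$$(z_n-z,x_0-z_n)\ge2M^2-2M^2=0\qquad(z\in F).$$
So $z_n\in V(x_0)$ and $\|z_n-P_Fx_0\|\ge c$ for all $n$, and (a) fails for this $x_0$. ∎

We now admit errors in the projection. For nonexpansive families, coherence then becomes the exact condition.

**Theorem 3.4.** *Let $\{T_n\}$ satisfy* (1) *with $F\ne\emptyset$ and $\liminf_na_n>-1$.*

(i) *Assume that $\{T_n\}$ satisfies* (Z), *or that it is coherent and satisfies* (P). *If $\varepsilon_n\to0$, $\gamma_n\to0$ and $\delta_n\to0$, then every sequence generated by* (6) *converges strongly to $P_Fx_0$.*

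(ii) *Assume that the $T_n$ are nonexpansive, $a_n=0$ and $\{T_n\}$ is not coherent. Then there are $x_0\in C$ and $\gamma_n\to0$ for which* (6), *with $\varepsilon_n=0$ and $\delta_n=0$, does not converge strongly to $P_Fx_0$.*

*Proof.* (i) By (7), it suffices to show that $\liminf_n\rho_n\ge r^2$ whenever $0\le r<d$. Take $\eta,L,N$ from Lemma 2.3, and put
$$\lambda=\inf_n\lambda_n,\qquad\sigma=\frac{\lambda\eta}{2(L+1)}.$$
Fix $0<\beta\le\sigma^2/2$. For all sufficiently large $n\ge N$ we have
$$\|\varepsilon_k\|+\sqrt{\gamma_k}+\delta_k\le\sigma\quad(k\ge n),\qquad\sum_{k=n}^{n+L}(2\gamma_k+2d\delta_k)\le\beta.$$

Consider such an $n$, and suppose first that $\rho_n\le r^2$. We claim that $s_k>\sigma$ for some $k\in\{n,\dots,n+L\}$. If not, then for each of these $k$, (9) gives $\|w_k-T_kw_k\|\le2\sigma/\lambda\le\eta$, while
$$\|w_k-x_n\|\le\|\varepsilon_k\|+\sum_{i=n}^{k-1}(s_i+\delta_i)\le(2L+1)\sigma\le\eta.$$
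This contradicts Lemma 2.3. Summing (8) over the block now gives $\rho_{n+L+1}\ge\rho_n+\sigma^2/2$.

If instead $\rho_n>r^2$, summing (8) gives $\rho_{n+L+1}\ge r^2-\beta$. Thus, for all large $n$,
$$\rho_{n+L+1}\ge\min\{\rho_n+\sigma^2/2,\ r^2-\beta\}.$$
Along each residue class modulo $L+1$, the sequence $\rho_n$ therefore reaches the level $r^2-\beta$ and never falls below it again. Letting $\beta\to0$ proves (i).

(ii) By Lemma 2.2, there are $n_k\to\infty$ and $u_k\in C$ with $u_k\rightharpoonup u\notin F$ and $\sigma_k\to0$. Take $x_0=u$. Then $M=\sup_k\|u_k-p\|\ge d>0$. From now on, restrict $k\ge1$ to an infinite set for which the blocks $I_k=\{n_k,\dots,n_k+k\}$ are disjoint.

Put $\tau_k=\sqrt{8M\sigma_k}$ and
$$\gamma_n=\tau_k(4M+\tau_k)+M^2/k\qquad(n\in I_k),$$
with $\gamma_n=0$ elsewhere. Then $\gamma_n\to0$. Each $x_{n+1}$ is the projection of $x_0$ onto a convex set containing $p$, so $\|x_n-p\|\le d$ and $\|x_n-x_0\|\le d$ for all $n$.

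Let $n\in I_k$ and let $q$ lie on the segment $[p,u_k]$. Lemma 2.1 gives $\|q-T_nq\|\le\tau_k$, and hence $\|T_nx_n-q\|\le\|x_n-q\|+\tau_k$. Since $\|x_n-q\|\le2M$, we obtain $q\in C_n$.

Put $t=d^2/M^2$ and $q_{k,j}=p+(jt/k)(u_k-p)$ for $0\le j\le k$. We show by induction that $q_{k,j}\in Q_{n_k+j}$. This holds for $j=0$. If it holds for some $j<k$ and $n=n_k+j$, then $q_{k,j}\in C_n\cap Q_n$. Hence $(x_{n+1}-q_{k,j},x_0-x_{n+1})\ge0$, and so
$$(x_{n+1}-q_{k,j+1},x_0-x_{n+1})\ge-Md/k\ge-\gamma_{n+1}.$$
This completes the induction. Taking $j=k$, we get
$$\|x_{n_k+k+1}-x_0\|^2\le\|q_{k,k}-u\|^2\le d^2-2t(u_k-p,u-p)+t^2M^2.$$
The right side tends to $d^2-d^4/M^2<d^2$. Hence $x_n\not\to p$. ∎

**Remark.** The requirement $\gamma_{n+1}\ge\delta_n(d+\delta_n)$ can be met with any upper bound for $d$. Under the hypotheses of (i), such a bound need not be known in advance. Start with any $D>0$ and use $\gamma_{n+1}=\delta_n(D+\delta_n)$. Whenever $C_n\cap Q_n$ has no point within distance $D$ of $x_0$, double $D$ and set $x_{n+1}=x_0$.

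Once $D\ge d$, Lemma 2.5 excludes further doubling, and the proof of (i) applies. The doubling cannot stop at a value $D<d$. Indeed, (8) and (9) use only that $\bar x_n$ exists and $\|\bar x_n-x_0\|\le d$. The proof of (i) would then give $\liminf_n\rho_n\ge d^2$, although $\|x_{n+1}-x_0\|\le D+\delta_n$.

The next theorem merges the two alternative hypotheses of [11, Theorems 3.3 and 3.4] into one weaker hypothesis. For $a=1$, the half-spaces are those of Solodov and Svaiter [13].

**Theorem 3.5.** *Let $A:H\to2^H$ be maximal monotone with $A^{-1}0\ne\emptyset$. Let $r_n>0$, $\mu_n=\min\{1,r_n\}$ and $a\in(-1,1]$. Let $\{x_n\}$ be given by* (2) *with $C=H$, $T_n=(I+r_nA)^{-1}$ and $a_n=a$. If*
$$\sum_n\big[(\eta\mu_n-\|\varepsilon_n\|)^+\big]^2=\infty\quad\text{for every }\eta>0,$$
*then $x_n\to P_{A^{-1}0}x_0$.*

*Proof.* Resolvents are firmly nonexpansive, so (1) holds with $F(T_n)=A^{-1}0$. Put
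$$T_n'=I-\mu_n^{-1}(I-T_n),\qquad a_n'=(1+a)\mu_n-1.$$
By (4), the primed data satisfy (1) and generate the same sets $C_n$. Since $\lambda_n'=(1+a)\mu_n/2$, they satisfy $(\mathrm E_0)$ with $e_n=\|\varepsilon_n\|$.

If $z_n-T_n'z_n\to0$, then both $z_n-T_nz_n$ and $r_n^{-1}(z_n-T_nz_n)\in AT_nz_n$ tend to $0$. The graph of $A$ is sequentially closed in the weak × strong topology, so $\omega_w(z_n)\subset A^{-1}0$. Thus $\{T_n'\}$ satisfies (Z), and Theorem 3.1(i) applies. ∎

The hypothesis holds if $\liminf_nr_n>0$ and $\liminf_n\|\varepsilon_n\|=0$. It also holds if $\sum_nr_n^2=\infty$ and either $\sum_n\|\varepsilon_n\|^2<\infty$ or $\|\varepsilon_n\|=o(\mu_n)$. In [11], the case $\sum_nr_n^2=\infty$ is deduced from the theorem on coherent families. However, these resolvents need not be coherent: for $A=I$ on $\mathbf R$ and $r_n\to0$, the constant sequence $u_k=1$ violates Lemma 2.2(ii). The proof above avoids this difficulty.

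We finish with two examples. In the first, the hybrid method converges although the family is not coherent and the underlying iteration diverges.

**Example 3.6.** Let $C=\mathbf R^2$, $a_n=0$, $\varphi_n=\log(n+1)$ and $u_n=(\cos\varphi_n,\sin\varphi_n)$. Let $T_n$ be the orthogonal projection onto $\mathbf Ru_n$, so that $F=\{0\}$. The sequence $\{u_n\}$ satisfies (3) and has no cluster point in $F$. Moreover,
$$T_n\cdots T_0u_0=\Big(\prod_{k<n}\cos(\varphi_{k+1}-\varphi_k)\Big)u_n$$
diverges, because the product has a positive limit.

Nevertheless (K), and hence (K₂), holds. If a sequence $\{z_n\}$ violated (K), there would be $v$ with $\liminf_n(z_n,v)>0$. Along a subsequence we have $(u_n,v)\to0$, hence $(T_nz_n,v)\to0$. This contradicts $z_n-T_nz_n\to0$. By Theorem 3.1(iv), iteration (2) converges to $0$ for every $x_0$ and all $\varepsilon_n\to0$.

The second example shows that (P) cannot be omitted from Theorem 3.1(ii), or from the coherent case of Theorem 3.4(i).

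**Example 3.7.** Let $0<e_n\le1$ with $\sum_ne_n^2=\infty$. On $C=[0,\infty)$, put $T_nx=0$ for $x<1$ and $T_nx=x-e_n$ for $x\ge1$. Then $F(T_n)=\{0\}$, and (1) holds with $a_n=0$.

If $\{z_n\}$ satisfies (3), then for each large $n$ either $z_n<1/2$ or $z_n\ge1$. Since $z_{n+1}-z_n\to0$, the same alternative eventually holds at every index. The second is excluded by $\sum_ne_n^2=\infty$, and the first gives $z_n\to0$. So the family is coherent.

For $x_0=1$ and $\varepsilon_n=e_n$, however, iteration (2) gives $y_n=x_n=1$ for all $n$.
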